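# How Much Does It Cost to Hide Our Preferences Online?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A public choice reveals something about the preferences of the person who made it. Grining, Klonowski and Sulkowska modelled this in the secretary problem. They require the identity of the selected candidate to be differentially private with respect to swaps of candidates at most $l$ apart on the selector's list.

We determine how close an $\varepsilon$-differentially private stopping time can come to the best private mechanism that sees all candidates in advance. We fix $l$, let the number of candidates tend to infinity, and then let $\varepsilon\to0$. For $l=1$ the smallest possible relative loss in the probability of success is $\exp(-\Theta(\sqrt\varepsilon\,e^{1/\varepsilon}))$. For $l\ge2$ it is $\varepsilon^{\alpha_l+o(1)}$, where $\alpha_l=\sqrt e$ for even $l$ and $\alpha_l=\exp\big(1/(1+\cos(\pi/l))\big)$ for odd $l$. In both cases we prove a lower bound for all stopping times and give a matching construction.

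## 1 Introduction

A person who hires an employee or accepts an offer often faces two obstacles. The options come one at a time and cannot be recalled, and the final choice is visible to people who should not learn her preferences. We ask how much the first obstacle costs once she has paid for the second.

In the *secretary problem*, $n$ linearly ordered candidates arrive in random order. The selector observes their relative ranks and wants to stop at the best one. The optimal probability of success tends to $1/e$ [11]. Mucci [12] described the limiting problem with a general loss function by a differential equation. Gianini and Samuels [8] introduced a model with infinitely many candidates, and Gianini [7] showed that it is the limit of the finite ones. Buchbinder, Jain and Singh [2] described stopping rules by linear programs, and Chan, Chen and Jiang [3] developed a continuous version of these programs.

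Grining, Klonowski and Sulkowska [10] brought *differential privacy* [4] to this problem. Their secret is the selector's ordering of the candidates, and the observer sees only who was selected. They analysed a mixture of the classical rule and a blind choice. By their Theorem 4, for $\varepsilon<1$ an $(\varepsilon,\delta)$-private mixture succeeds with limiting probability at most $\delta/(1-e^{\varepsilon-1})$, which is zero for $\delta=0$. They suggested looking for different algorithms that are more accurate at given privacy parameters.

The closest comparison of online and offline private selection that we know is by Azize, Molina, Richard and Perchet [1]. They protect the values of the candidates in a prophet inequality with local privacy, and obtain the tight ratio $(1+e^{-\varepsilon})/2$. In that model the relative loss is of order $\varepsilon$. We show that the model of [10] behaves quite differently.

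### 1.1 Results

Suppose that swaps at distance at most $l$ must be hidden. As $n\to\infty$, the accuracy of the best $\varepsilon$-private offline mechanism tends to
$$U=\frac{e^\varepsilon-1}{e^\varepsilon-1+l}.$$
Let $A$ be the corresponding limit for stopping times, and let $\Delta_l(\varepsilon)=1-A/U$ be the relative loss.

**Main results**

- For $l=1$ the loss is positive but doubly exponentially small (Theorems 1 and 3). As $\varepsilon\to0$,
$$\Delta_1(\varepsilon)=\exp\big(-\Theta(\sqrt\varepsilon\,e^{1/\varepsilon})\big).$$
- For fixed $l\ge2$ the loss is polynomial, and the exponent depends on the parity of $l$ (Theorems 2 and 4). As $\varepsilon\to0$,
$$\Delta_l(\varepsilon)=\varepsilon^{\alpha_l+o(1)},\qquad \alpha_l=e^{1/\kappa},\qquad \kappa=\begin{cases}2&l\text{ even},\\ 1+\cos(\pi/l)&l\text{ odd}.\end{cases}$$
For example, $\alpha_2=\alpha_4=\sqrt e\approx1.649$ and $\alpha_3=e^{2/3}\approx1.948$.
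- For fixed $l\ge2$ the exponent is the same under $(\varepsilon,\delta)$-privacy with $\delta\le\varepsilon^4$ (Corollary 1).

Both lower bounds use a differential inequality modelled on Mucci's equation. It is known that exponentially growing losses have infinite limiting risk [8, 12], and Theorem 1 is a quantitative form of this phenomenon. Theorem 2 needs a second obstruction. The optimal offline law is a staircase, and a rule that stops early blurs its steps. The constructions fill a prescribed law gradually, in the spirit of the filling scheme for Markov processes [13].

## 2 Formal model

### 2.1 Stopping time

We use the model of [10]. The candidates are $C_1,\dots,C_n$. A permutation $\sigma$ lists them from best to worst, so $C_{\sigma_k}$ has *rank* $k$. They arrive in a uniformly random order $\tau$.

A *stopping time* $M$ accepts or rejects each candidate on arrival, using the relative ranks seen so far and private randomness. It must accept someone, and we denote that candidate by $CM(\sigma,\tau)$. We allow a different rule for each $\sigma$. An *offline mechanism* may output a candidate from any distribution depending on $\sigma$, and we use the same notation for it.

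The *accuracy* of $M$ is $\min_\sigma\mathbb P[CM(\sigma,\tau)=C_{\sigma_1}]$. Its *rank law* is $q_k=\mathbb P[CM(\sigma,\tau)=C_{\sigma_k}]$ with $\sigma$ uniformly random. The accuracy is at most $q_1$. For a nonnegative sequence $q$ we write $|q|=\sum_kq_k$.

### 2.2 Differential privacy

**Definition 1** ([10]). A mechanism $M$ is $(\varepsilon,\delta)$-DP if
$$\mathbb P[CM(\sigma,\tau)\in Z]\le e^\varepsilon\,\mathbb P[CM(\sigma',\tau)\in Z]+\delta$$
for every set $Z$ of candidates and all $\sigma,\sigma'$ that differ by a swap of two positions at most $l$ apart.

Throughout, $\varepsilon>0$. Let $A_n(\varepsilon,\delta)$ and $U_n(\varepsilon,\delta)$ be the best accuracies of $(\varepsilon,\delta)$-DP stopping times and offline mechanisms, respectively. Let $\mathcal K$ be the convex cone of nonnegative sequences, of a given finite or infinite length, with $q_i\le e^\varepsilon q_j$ whenever $|i-j|\le l$.

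**Fact 1** (cf. [10, Theorem 2]). *The rank law of an $(\varepsilon,\delta)$-DP mechanism satisfies $q_i\le e^\varepsilon q_j+\delta$ for $|i-j|\le l$. Conversely, if the selected rank has the same law $q\in\mathcal K$ for every $\sigma$, then the mechanism is $(\varepsilon,0)$-DP.*

*Proof.* Swap positions $i$ and $j$, take $Z=\{C_{\sigma_i}\}$, and average over $\sigma$. For the converse, note that a swap changes the rank of each candidate by at most $l$. ∎

Define the probability distribution
$$\pi_k=Ue^{-\varepsilon\lceil(k-1)/l\rceil},\qquad k\ge1.$$
Such staircases are familiar from optimal noise-adding mechanisms [6]. Every $q\in\mathcal K$ satisfies $q_k\ge(q_1/U)\pi_k$, and $\pi\in\mathcal K$. Hence $U_n(\varepsilon,0)=U/\sum_{k\le n}\pi_k$, which decreases to $U$.

The *shortfall* of an infinite sequence $q$ is $\gamma(q)=\sum_k(\pi_k-q_k)^+$. By the inequality above,
$$\gamma(q)\le1-q_1/U\qquad\text{if } q\in\mathcal K,\ |q|\le1.\tag{1}$$

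Put $\theta=1-e^{-\varepsilon/l}$ and $g_k=\theta(1-\theta)^{k-1}$. Then $\pi_k=(U/\theta)p_kg_k$, where $p_k=(1-\theta)^i$ for the $i\in\{0,\dots,l-1\}$ with $i\equiv1-k\pmod l$. The periodic factor has the Fourier expansion
$$p_k=\sum_{\omega^l=1}c_\omega\omega^{k-1},\qquad c_\omega=\frac{1-e^{-\varepsilon}}{l\,(1-(1-\theta)\omega)}.\tag{2}$$
The numbers $p_k$, $c_1$ and $\theta/U$ lie in $[e^{-\varepsilon},1]$. For fixed $l$ and $\omega\ne1$ we have $|c_\omega|=\Theta(\varepsilon)$ as $\varepsilon\to0$.

For $l=1$ we simply have $\pi=g$ and $U=\theta$. For $l\ge2$ the constant $\kappa$ equals $\max_{\omega^l=1}(1-\operatorname{Re}\omega)$. It lies in $[3/2,2]$, so $\alpha_l<1.95$.

### 2.3 Infinite secretary problem

Let candidates of ranks $1,2,\dots$ arrive at independent uniform times in $(0,1)$. We use two standard facts about this model. First, the arrival times of candidates with relative rank $j$ form a Poisson process of intensity $dt/t$, and these processes are independent (Ignatov's theorem, see [9]). Second, given the observations up to time $t$, a candidate of current relative rank $j$ has rank $k\ge j$ with probability
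$$P_t(j,k)=\binom{k-1}{j-1}t^j(1-t)^{k-j}$$
(see [8]). This is the law of a sum of $j$ independent geometric variables with mean $1/t$.

We treat sequences as row vectors. We have $P_sP_t=P_{st}$. The rows of $P_t$ sum to $1$ and its columns sum to $t$. The binomial theorem gives
$$\sum_kP_t(j,k)z^k=w_t(z)^j,\qquad w_t(z)=\frac{tz}{1-(1-t)z},\qquad\text{if }(1-t)|z|<1,\tag{3}$$
$$\sum_j\frac1t\Big(\frac{\zeta-1+t}{t}\Big)^{j-1}P_t(j,k)=\zeta^{k-1}\qquad\text{for all }\zeta\in\mathbb C.\tag{4}$$
In particular, for $\theta\le t\le1$ the distribution $G_t(j)=(\theta/t)(1-\theta/t)^{j-1}$ satisfies $G_tP_t=g$.

The next definition is the continuous form of the linear program of [2, 3].

**Definition 2.** A *flow* is a family $x(t)=(x_j(t))_{j\ge1}$ of nonnegative measurable functions on $(0,1)$ such that, for all $j$ and almost all $t$,
$$x_j(t)\le S(t):=1-\int_0^t|x(s)|\,\frac{ds}s.$$
Its *law* is $q=\int_0^1x(t)P_t\,dt/t$. Thus $|q|=1-S(1)\le1$.

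A flow describes the rule that accepts an arrival of relative rank $j$ at time $t$ with probability $x_j(t)/S(t)$. By the two facts above, this rule survives to time $t$ with probability $S(t)$ and selects rank $k$ with probability $q_k$.

**Proposition 1.**

(a) *Every sequence of rank laws of stopping times with $n\to\infty$ has a subsequence that converges pointwise to the law of a flow.*

(b) *If a flow has law $q\in\mathcal K$, then $\liminf_nA_n(\varepsilon,0)\ge q_1$.*

The proof is in the Appendix. Together with Fact 1, the proposition shows that $A=\lim_nA_n(\varepsilon,0)$ exists and equals the largest $q_1$ over flows with law in $\mathcal K$. By (1), a lower bound on the shortfall of all flows is a lower bound on $\Delta_l(\varepsilon)$.

## 3 General results

In this section we bound the shortfall of an arbitrary flow. The first lemma shows that a flow whose law is close to $\pi$ cannot survive for long.

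**Lemma 1.** *Consider a flow with law $q$. Let $f:\mathbb N\to[0,K]$ and $F_t(j)=\sum_kP_t(j,k)f(k)$. Let $t_0>0$, and let $V:[t_0,1]\to[0,K]$ be a Lipschitz function with*
$$tV'(t)\ge V(t)\cdot\#\{j:F_t(j)<V(t)\}$$
*almost everywhere. Then $S(t_0)V(t_0)\le\sum_k\pi_kf(k)+K\gamma(q)$.*

*Proof.* Since $x_j\le S$, almost everywhere
$$t(SV)'=S\,tV'-V|x|\ge-V\sum_{j:F_t(j)\ge V}x_j\ge-\sum_jx_jF_t(j).$$
Integrating against $dt/t$ gives
$$S(t_0)V(t_0)\le KS(1)+\sum_kq_kf(k)=K-\sum_kq_k(K-f(k)).$$
Now use $q_k\ge\pi_k-(\pi_k-q_k)^+$. ∎

### 3.1 Adjacent swaps

**Theorem 1.** *There is an absolute constant $C$ such that, for $l=1$ and $0<\varepsilon\le\ln2$, the law $q$ of every flow satisfies $\gamma(q)\ge\exp(-C\sqrt\varepsilon\,e^{1/\varepsilon})$.*

*Proof.* Here $\theta\le1/2$. Write $\bar\nu=\max(\nu,2)$ and define $W$ on $[1/10,\infty)$ by
$$W(1/10)=\ln5,\qquad \nu W'(\nu)=\Big(\bar\nu-\frac12+\frac2{\bar\nu}\Big)\big(W(\nu)+\ln(8\bar\nu^4)\big).$$
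For $\nu\ge2$ the homogeneous equation has a solution of order $\nu^{-1/2}e^\nu$, and $\int_2^\infty\nu^{1/2}e^{-\nu}\ln(8\nu^4)\,d\nu$ is finite. Hence $W(\nu)=O(\nu^{-1/2}e^\nu)$.

Put $V(t)=e^{W(t/\theta)}$ and $K=(16\theta^{-4}V(1))^8$. Since $0\le1/\theta-1/\varepsilon\le1$, we have $\ln K=O(\sqrt\varepsilon\,e^{1/\varepsilon})$. It therefore suffices to show that $\gamma(q)>1/K$.

For $i\ge1$ let $\theta_i=(1-2^{-i})\theta$ and $z_i=1/(1-\theta_i)$. Define
$$f(k)=\sum_{i\ge1}4^{-i}\min(z_i^k,K).$$
We have $\sum_kg_kz_i^k=\theta/(\theta-\theta_i)=2^i$, so $\sum_k\pi_kf(k)\le1$. Since $f$ is nondecreasing, $F_t(j)$ is nondecreasing in $j$ and nonincreasing in $t$.

We claim that for $\nu=t/\theta\ge2$ and $1\le Y\le V(1)$,
$$\#\{j:F_t(j)<Y\}\le\Big(\nu-\frac12+\frac2\nu\Big)\ln(8\nu^4Y).\tag{5}$$
Choose $i$ with $\nu^{-2}/2<2^{-i}\le\nu^{-2}$, and let $w=t/(t-\theta_i)\le2$. Let $j$ be the least integer with $w^j\ge8\nu^4Y$. Then $w^{8j}\le K$. Moreover,
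$$P_t(j,k)z_i^k=w^jP_{t'}(j,k),\qquad t'=\frac{t-\theta_i}{1-\theta_i}\ge\frac t2.$$
By Markov's inequality, $P_{t'}(j,\cdot)$ gives mass at least $1/2$ to the ranks $k\le4j/t$. For these ranks $z_i^k\le w^{8j}\le K$, because $\ln z_i\le2\theta_i$ and $\ln w\ge\theta_i/t$. Thus $F_t(j)\ge4^{-i}w^j/2\ge Y$.

The left side of (5) is therefore at most $j-1\le\ln(8\nu^4Y)/\ln w$. The inequality $-\ln(1-r)\ge r/(1-r/2)$ gives
$$\frac1{\ln w}\le\frac t{\theta_i}-\frac12\le\nu+\frac2\nu-\frac12,$$
which proves (5).

For $t<2\theta$ we use $F_t\ge F_{2\theta}$ and (5) with $\nu=2$. Hence Lemma 1 applies with $t_0=\theta/10$ and yields
$$5S(\theta/10)\le1+K\gamma(q).\tag{6}$$

Suppose that $\gamma(q)\le1/K$, so in particular $\gamma(q)<1/10$. Let $k=\lceil2/\theta\rceil\le5/(2\theta)$. A candidate accepted before time $\theta/10$ has rank greater than $k$ with probability at least $(1-\theta/10)^k\ge3/4$. Therefore
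$$\tfrac34\big(1-S(\theta/10)\big)\le1-\sum_{i\le k}q_i\le(1-\theta)^k+\gamma(q)\le e^{-2}+\tfrac1{10}.$$
This gives $S(\theta/10)>1/2$, which contradicts (6). ∎

### 3.2 Longer swaps

Here and in Section 4.2 we fix $l\ge2$, let $\varepsilon\to0$, and write
$$\Lambda=\ln(1/\varepsilon),\qquad y=\theta\Lambda.$$
Asymptotic estimates may depend on $l$ and on the other fixed parameters. They are uniform in the flow, in ranks and in the stated ranges of times. The symbol $[v^m]$ extracts a Taylor coefficient at $v=0$.

**Theorem 2.** *Fix $l\ge2$ and $\beta>\alpha_l$. For all sufficiently small $\varepsilon$, the law $q$ of every flow satisfies $\gamma(q)>\varepsilon^\beta$.*

*Remark.* We test $q$ against an oscillating function that detects the steps of $\pi$. Early selections are too blurred to contribute much to this test, and late selections are too rare.

*Proof.* Suppose that $\gamma(q)\le\varepsilon^\beta$ for some flows along a sequence $\varepsilon\to0$.

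*Step 1: late selections are rare.* Take
$$K=\varepsilon^{-\beta},\quad z_0=\frac1{1-(1-1/\Lambda)\theta},\quad f(k)=\min(z_0^k,K),\quad V(t)=\exp\big(t^{1/\ln z_0}\ln K\big).$$
Then $\sum_k\pi_kf(k)\le e^\varepsilon\sum_kg_kz_0^k=e^\varepsilon\Lambda$. Since $F_t(j)\ge f(j)$, at most $\ln V/\ln z_0=tV'/V$ indices $j$ satisfy $F_t(j)<V(t)$. Lemma 1 gives $S(t)V(t)\le e^\varepsilon\Lambda+1$. As $\ln z_0\sim\theta$, we obtain
$$S(1-\theta s)\le\varepsilon^{\beta e^{-s}-o(1)}\qquad(0\le s\le3).\tag{7}$$

*Step 2: early selections are blurred.* Let $\omega_0$ be an $l$-th root of unity with $1-\operatorname{Re}\omega_0=\kappa$. Put $m=\lceil\Lambda^2/\kappa\rceil$ and $z(v)=\omega_0(1-y+yv)$. Our test function is
$$T(k)=[v^m]\,z(v)^k=\omega_0^k\,\mathbb P[\operatorname{Bin}(k,y)=m].$$
Thus $|T(k)|\le1$, and (3) gives $\sum_kP_t(j,k)T(k)=[v^m]\,w_t(z(v))^j$.

Let $0\le s\le3$, $t\le1-\theta s$ and $R=1+(\kappa-4y)s/\Lambda$. For $|v|\le R$ and small $\varepsilon$, the point $z=z(v)$ satisfies $|z-\omega_0|\le3y$ and $|z|\le1+(\kappa-4y)\theta s$. Consequently
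$$\Big|\frac{1-(1-t)z}t\Big|^2=\big|1+(1/t-1)(1-z)\big|^2\ge1+2\theta s(\kappa-3y)\ge|z|^2,$$
where the last step uses $y\ge6\theta$. So $w_t(z(v))$ is holomorphic and has modulus at most $1$ on $|v|\le R$. Cauchy's estimate yields
$$\Big|\sum_kP_t(j,k)T(k)\Big|\le R^{-m}\le\varepsilon^{s-o(1)}\qquad(t\le1-\theta s,\ j\ge1).\tag{8}$$

Split $[0,3]$ into $\lceil\Lambda\rceil$ equal intervals $[s,s']$. By (7) and (8), the times in $[1-\theta s',1-\theta s]$ contribute at most $\varepsilon^{s+\beta e^{-s}-o(1)}$ to $|\sum_kq_kT(k)|$. The times before $1-3\theta$ contribute at most $\varepsilon^{3-o(1)}$. Since $s+\beta e^{-s}\ge1+\ln\beta$,
$$\Big|\sum_kq_kT(k)\Big|\le\varepsilon^{\min(3,\,1+\ln\beta)-o(1)}.\tag{9}$$

*Step 3: the test detects the staircase.* For $\omega^l=1$ put $\chi=(1-\theta)\omega\omega_0$. Then
$$\sum_k\big((1-\theta)\omega\big)^{k-1}T(k)=\frac{\omega_0\,\chi^{m-1}y^m}{(1-\chi(1-y))^{m+1}}.$$
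For $\omega=\bar\omega_0$ the modulus of this expression is
$$y^{-1}(1-\theta)^{m-1}(1+1/\Lambda-\theta)^{-m-1}=\theta^{-1}\varepsilon^{1/\kappa+o(1)}.$$
For every other $\omega$, the number $1-\chi(1-y)$ stays away from zero. The modulus is then $(O(y))^m$, which is smaller than any fixed power of $\varepsilon$. By (2), $U\sim\theta$ and $|c_{\bar\omega_0}|=\Theta(\varepsilon)$, we get
$$\Big|\sum_k\pi_kT(k)\Big|=\varepsilon^{1+1/\kappa+o(1)}.\tag{10}$$

Finally, $|q|\le1$ implies $\sum_k|\pi_k-q_k|\le2\gamma(q)\le2\varepsilon^\beta$. We have $\beta\ge1+\ln\beta>1+1/\kappa$ and $3>1+1/\kappa$. Hence (9) and (10) are incompatible for small $\varepsilon$. ∎

## 4 Hiding preferences

We now construct flows that match these bounds. It is convenient to normalize them only at the end.

**Definition 3.** Let $q$ be nonnegative and summable. A *plan for $q$ with reserve $\rho$* is a nonnegative family $x$ with $\int_0^1x(t)P_t\,dt/t=q$ and
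$$x_j(t)\le\rho+\int_t^1|x(s)|\,\frac{ds}s$$
for all $j$ and almost all $t$. We call the last integral the *remaining mass*.

Nonnegative linear combinations of plans are plans, and their reserves combine in the same way. If $x$ is a plan for $q$ with reserve $\rho$, then $x/(|q|+\rho)$ is a flow. Proposition 1 therefore gives
$$A\ge\frac{q_1}{|q|+\rho}\qquad\text{if } q\in\mathcal K.\tag{11}$$

We build plans from two operations. In both, a sequence $h$ at time $t$ represents the part $hP_t$ of the target law that has not been produced yet.

**Lemma 2 (spreading).** *Let $h$ be nonnegative and summable, and let $0<t_0<1$. Then $hP_{t_0}$ has a plan supported on $[t_0,1]$ with reserve $\max_jh(j)/(1-t_0)$.*

*Proof.* Take $x(t)=t\,hP_{t_0/t}/(1-t_0)$. Its law is $hP_{t_0}$. The column sums of $P_{t_0/t}$ are at most $1$, so $x_j(t)\le\max_ih(i)/(1-t_0)$. ∎

The second operation accepts exactly those relative ranks at which $h$ is largest. For $t\ge\theta$, call a nonzero, nonnegative, summable sequence $h$ *$t$-regular* if
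$$(1-\theta/t)\,h(j)\le h(j+1)\le h(j)\qquad\text{for all } j.$$

**Lemma 3 (levelling).** *Let $h_{t_0}$ be $t_0$-regular and let $0<a_*<h_{t_0}(1)$. There are a finite $t_1>t_0$, possibly larger than $1$, and a family $x$ on $[t_0,t_1]$ with the following properties. Put*
$$h_t=h_{t_0}P_{t_0/t}-\int_{t_0}^tx(s)P_{s/t}\,\frac{ds}s,\qquad a(t)=h_t(1),\qquad L(t)=\frac{|h_t|}{a(t)}.\tag{12}$$

(i) *Each $h_t$ is $t$-regular, $0\le x_j(t)\le|h_t|$, and $a(t_1)=a_*$.*

(ii) *Except at finitely many times, $ta'=-(1+L)a$ and $\theta L'\ge L$.*

(iii) *If $t_0=\theta$ and $h_\theta=(1,0,0,\dots)$, then $L(t)\ge e^{-4}\sqrt{t/\theta}\,e^{t/\theta}$.*

*Moreover, the free evolution $h_{t_0}P_{t_0/t}$ is $t$-regular for all $t\ge t_0$.*

The proof is in the Appendix. If $t_1\le1$, then by (12) levelling produces the law $h_{t_0}P_{t_0}-h_{t_1}P_{t_1}$. The mass it produces after time $t$ is $|h_t|-|h_{t_1}|$.

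### 4.1 Optimal loss for adjacent swaps

**Theorem 3.** *There are absolute constants $c,C,\varepsilon_0>0$ such that for $0<\varepsilon\le\varepsilon_0$,*
$$\exp\big(-C\sqrt\varepsilon\,e^{1/\varepsilon}\big)\le\Delta_1(\varepsilon)\le\exp\big(-c\sqrt\varepsilon\,e^{1/\varepsilon}\big).$$

*Proof.* The lower bound follows from Theorem 1 and (1).

For the upper bound assume $\theta\le1/3$. Level $h_\theta=G_\theta=(1,0,0,\dots)$ down to
$$a_*=\exp\big(-e^{-6}\sqrt\theta\,e^{1/\theta}\big).$$
If $t_1>1-\theta$, then $a(1-\theta)>a_*$. However, parts (ii) and (iii) of Lemma 3 would give
$$\ln\frac1{a(1-\theta)}\ge\int_{1/\theta-2}^{1/\theta-1}e^{-4}\nu^{-1/2}e^\nu\,d\nu\ge e^{-6}\sqrt\theta\,e^{1/\theta}.$$
Hence $t_1\le1-\theta$.

Now spread $h_{t_1}$ over $[t_1,1]$. The two parts together have law $G_\theta P_\theta=g\in\mathcal K$. During levelling the remaining mass is $|h_t|\ge x_j(t)$, so no reserve is needed. Spreading needs a reserve of at most $a_*/\theta$. Since $g_1=U$, inequality (11) gives $\Delta_1(\varepsilon)\le a_*/\theta$. For small $\varepsilon$ this has the required form. ∎

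### 4.2 Optimal loss for longer swaps

**Theorem 4.** *For every fixed $l\ge2$ we have $\Delta_l(\varepsilon)=\varepsilon^{\alpha_l+o(1)}$ as $\varepsilon\to0$.*

*Remark.* The construction produces the steps near time $1-\theta/\kappa$, while a mass of roughly $\varepsilon$ remains. Levelling multiplies the logarithm of the remaining mass by about $e$ in each period of length $\theta$. This leaves a mass of about $\varepsilon^{e^{1/\kappa}}$ at the end.

*Proof.* The lower bound follows from Theorem 2 and (1). Fix $\beta\in(1,\alpha_l)$. We show that $\Delta_l(\varepsilon)=O(\varepsilon^\beta)$.

Put $b=\alpha_l-1<0.95$. Fix $\eta\in(0,1/20)$ so small that
$$(1-\eta)e^{1/\kappa-2\eta}>\beta.\tag{13}$$
Note that $(1+\eta)b<1$. Below, $\varepsilon$ is sufficiently small.

*Step 1: the target law.* We smooth out the steps far in the tail. Let
$$m=\lceil b\Lambda^2\rceil,\qquad\varphi_k=\mathbb P[\operatorname{Bin}(k-1,y)\ge m],\qquad Q_k=(1-\varphi_k)p_kg_k+\varphi_kg_k.$$
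The sequence $\varphi_k$ increases from $0$ to $1$. So $Q$ is a mixture, over $N\ge1$, of the sequences equal to $p_kg_k$ for $k\le N$ and to $g_k$ for $k>N$.

Each of these sequences lies in $\mathcal K$. Indeed, $(p_kg_k)$ and $g$ lie in $\mathcal K$, and for $i\le N<j\le i+l$ we have
$$p_ig_i\le g_i\le e^\varepsilon g_j\qquad\text{and}\qquad g_j\le g_i\le e^\varepsilon p_ig_i.$$
Hence $Q\in\mathcal K$.

By the memorylessness of the geometric law,
$$\sum_k\varphi_kg_k=\Big(\frac{(1-\theta)y}{\theta+(1-\theta)y}\Big)^m=\varepsilon^{b+o(1)}.$$
Since $1-p_k\le\varepsilon$, it follows that
$$Q_1=\theta,\qquad|Q|\le\theta/U+O(\varepsilon^\beta).\tag{14}$$

Using (2), we write
$$Q_k=c_1(g_k+\psi_k)+(1-c_1)\varphi_kg_k,\qquad\psi_k=(1-\varphi_k)g_k\sum_{\omega\ne1}\frac{c_\omega}{c_1}\omega^{k-1}.\tag{15}$$
The sequence $\psi$ is real. Since $(1-\varphi_k)g_k$ decreases from $\theta$ to $0$, Abel summation gives $\sum_k\psi_k=O(\varepsilon^2)$.

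We first produce the last term of $Q$ in (15). Apply (4) with $t=1/2$ and $\zeta=(1-\theta)(1-y+yv)$, and sum the coefficients of $v^i$ over $i\ge m$. This gives $(\varphi_kg_k)_k=hP_{1/2}$, where
$$h(j)=G_{1/2}(j)\,\mathbb P[\operatorname{Bin}(j-1,y')\ge m],\qquad y'=\frac{(1-\theta)y}{1/2-\theta}<1.$$
Here $h\ge0$ and $\max_jh(j)\le|h|=\varepsilon^{b+o(1)}$. Since $0\le1-c_1\le\varepsilon$, Lemma 2 gives a plan for this term with reserve $O(\varepsilon^\beta)$.

It remains to find a plan for $g+\psi$ with reserve $O(\varepsilon^\beta)$.

*Step 2: the oscillation at an earlier time.* Let $\zeta_\omega(v)=(1-\theta)\omega(1-y+yv)$ and define
$$\Psi_t(j)=\frac\theta t\sum_{\omega\ne1}\frac{c_\omega}{c_1}\sum_{i<m}[v^i]\Big(\frac{\zeta_\omega(v)-1+t}t\Big)^{j-1}.$$
By (4) we have $\Psi_tP_t=\psi$. Conjugate roots give conjugate terms, so $\Psi_t$ is real.

Let $t=1-\theta s$ with $0\le s\le1/\kappa$, and fix $B>0$. On the circle $|v|=1-B/\Lambda$ we have
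$$|\zeta_\omega|\le(1-\theta)(1-B\theta)\qquad\text{and}\qquad\operatorname{Re}\zeta_\omega\ge1-\kappa-O(y).$$
Therefore
$$\frac{|\zeta_\omega-\theta s|^2}{t^2}\le1-2\theta(1+B-\kappa s)+O(\theta y)\le1-2\theta(B-o(1)).$$
Also $(1-B/\Lambda)^{-m}=\varepsilon^{-Bb+o(1)}$. Cauchy's estimate now gives
$$|\Psi_t(j)|\le\theta\,\varepsilon^{1-Bb-o(1)}e^{-(B-o(1))\theta j}.\tag{16}$$

*Step 3: first levelling.* Put
$$t_a=1-\theta/\kappa,\qquad t_0=t_a-\theta\Lambda,\qquad t_b=t_a+\eta\theta,\qquad t_c=1-\eta\theta.$$
Level $h_{t_0}=G_{t_0}$ down to $a_1=\theta\varepsilon^{1-\eta}$. Initially $a=\theta/t_0$ and $L=t_0/\theta$. By Lemma 3(ii), for $t\le\min(t_1,1)$,
$$\ln\big(a(t_0)/a(t)\big)\ge t_0\big(e^{(t-t_0)/\theta}-1\big).$$
At $t=t_a$ the right side is of order $1/\varepsilon$, so the levelling ends at a time $t_1<t_a$. The same lemma gives
$$(1-\eta)\Lambda\le\int_{t_0}^{t_1}(1+L)\frac{dt}t\le(1+o(1))\int_{t_0}^{t_1}L\,dt\le(1+o(1))\,\theta L(t_1).\tag{17}$$
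So far we have produced the law $g-H$, where $H=h_{t_1}P_{t_1}$.

For $t\in[t_1,t_b]$ let $h_t=h_{t_1}P_{t_1/t}$. This sequence is $t$-regular, has constant mass, and satisfies $h_t(j)\le\min(a_1,G_t(j))$. We need a lower bound of similar size.

Let $N=\lceil(1-\eta)\Lambda/\theta\rceil$. By (17), $|h_t|\ge(1-o(1))a_1N$. On the other hand,
$$\sum_{j>N}h_t(j)\le e^{-\theta N}\le a_1/\theta=o(a_1N).$$
Since $h_t$ is nonincreasing and bounded by $a_1$, its first $(1-o(1))N$ entries must be at least $a_1/2$. By regularity, each later entry is at least $1-\theta/t$ times the previous one. Hence
$$h_t(j)\ge\theta\,\varepsilon^{o(1)}\min\big(\varepsilon^{1-\eta},\,e^{-(1+o(1))\theta j}\big).\tag{18}$$

Compare the first term of this minimum with (16) for $B=\eta$, and the second with (16) for $B=1+\eta$. Since $b<1$ and $(1+\eta)b<1$, we obtain
$$|\Psi_t(j)|\le h_t(j)/2\qquad(t_a\le t\le t_b,\ j\ge1).\tag{19}$$

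*Step 4: producing the steps.* Set $x=0$ on $(t_1,t_a)$ and
$$x(t)=\frac t{\eta\theta}\Big(\frac{h_t}2+\Psi_t\Big)\qquad(t_a\le t\le t_b).$$
By (19) and (17),
$$0\le x_j(t)\le\frac{a_1}{\eta\theta}\le\frac{|H|}2.\tag{20}$$
Since $h_tP_t=H$ and $\Psi_tP_t=\psi$, this interval produces the law $H/2+\psi$.

*Step 5: second levelling.* Starting at time $t_b$, level $h_{t_b}/2$ down to $a_2=\theta\varepsilon^\beta$. Initially $a_2<a\le a_1$ and $L\ge L(t_1)$. If the levelling had not ended by $t_c$, then Lemma 3(ii) and (17) would give
$$\ln\frac\theta{a(t_c)}\ge(1-\eta)\Lambda+\theta L(t_1)\big(e^{1/\kappa-2\eta}-1\big)\ge(1-\eta-o(1))\,e^{1/\kappa-2\eta}\Lambda.$$
By (13) this exceeds $\beta\Lambda$, which is a contradiction. So the levelling ends by $t_c$. We spread what is left, with reserve at most $a_2/(\eta\theta)=\varepsilon^\beta/\eta$. This step produces the law $H/2$.

*Step 6: the reserve.* Steps 3–5 together produce $g+\psi$. We check Definition 3 in each period.

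- In the first levelling, $x_j\le|h_t|$ and the remaining mass is $|h_t|+\sum_k\psi_k\ge|h_t|-O(\varepsilon^2)$.
- In Step 4 the remaining mass is at least $|H|/2$, which suffices by (20).
- In the second levelling, the remaining mass is the mass of the sequence being levelled, which suffices by Lemma 3(i).
- The final spreading needs reserve $\varepsilon^\beta/\eta$.

Since $\beta<2$, reserve $O(\varepsilon^\beta)$ is enough for $g+\psi$, and hence for $Q$. By (11) and (14),
$$A\ge\frac\theta{\theta/U+O(\varepsilon^\beta)}=U\big(1-O(\varepsilon^\beta)\big).\qquad∎$$

**Corollary 1.** *Fix $l\ge2$ and let $0\le\delta\le\varepsilon^4$. As $\varepsilon\to0$, both the lower and the upper limit in $n$ of $1-A_n(\varepsilon,\delta)/U_n(\varepsilon,\delta)$ are $\varepsilon^{\alpha_l+o(1)}$.*

*Proof.* Put $\delta'=\delta/(1-e^{-\varepsilon})=O(\varepsilon^3)$ and $E=\sum_k\min(\pi_k,\delta')$. Splitting the sum at $k=3\Lambda/\theta$ gives $E=O(\varepsilon^2\Lambda)$. This is negligible because $\alpha_l<2$.

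Iterating Fact 1 shows that the rank law of an $(\varepsilon,\delta)$-DP mechanism satisfies $q_k\ge((q_1/U)\pi_k-\delta')^+$. Summing over $k$ gives $\limsup_nU_n(\varepsilon,\delta)\le U/(1-E)$. Together with Theorem 4 and $A_n(\varepsilon,\delta)\ge A_n(\varepsilon,0)$, this proves the upper bound.

The same inequality shows that any pointwise limit $q$ of such rank laws has $\gamma(q)\le(1-q_1/U)^++E$. The lower bound now follows from Proposition 1(a), Theorem 2 and $U_n(\varepsilon,\delta)\ge U$. ∎

## 5 Conclusions and Future Work

For fixed $l$ and strong privacy, we have found how far the accuracy of the stopping times of [10] can be improved. The offline optimum is approached but not reached. For adjacent swaps the obstruction is the thin tail of the optimal law, and it costs very little. For longer swaps the steps of that law cost much more, and the price is set by the $l$-th root of unity farthest from $1$.

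Several questions remain. We have not determined whether $\ln(1/\Delta_1(\varepsilon))/(\sqrt\varepsilon\,e^{1/\varepsilon})$ converges, or what the factor $\varepsilon^{o(1)}$ in Theorem 4 is. We also do not give the exact optimum for a fixed $\varepsilon$, or the order of the loss for larger $\delta$. Finally, one could ask the same question when any of the $r$ best candidates counts as a success, as in [5].

## Appendix

### A. Proof of Proposition 1

(a) The relative ranks of successive candidates are independent, and the $i$-th is uniform on $\{1,\dots,i\}$. Let $X_{i,j}$ be the probability of stopping at step $i$ given that the $i$-th relative rank is $j$, averaged over $\sigma$. Set $X_{i,j}=0$ for $j>i$. Then
$$X_{i,j}+\sum_{i'<i}\frac1{i'}\sum_{j'}X_{i',j'}\le1,\qquad q^{(n)}_k=\frac1n\sum_{i=1}^n\sum_{j\le k}X_{i,j}\frac{\binom{k-1}{j-1}\binom{n-k}{i-j}}{\binom{n-1}{i-1}}.$$

Put $x^{(n)}_j(t)=X_{\lceil nt\rceil,j}\in[0,1]$. Pass to a subsequence along which every $x_j^{(n)}$ has a weak-$*$ limit $x_j$ in $L^\infty(0,1)$. For fixed $j\le k$ and $i=\lceil nt\rceil$, the last fraction converges uniformly in $t$ to $P_t(j,k)/t$. Hence $q^{(n)}$ converges pointwise to $\int_0^1x(t)P_t\,dt/t$.

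For fixed $J$ and $t\ge t_0>0$, the first inequality gives
$$x^{(n)}_j(t)+\int_{t_0}^t\sum_{j'\le J}x^{(n)}_{j'}(s)\,\frac{ds}s\le1+O\Big(\frac J{nt_0}\Big).$$
This passes to the weak-$*$ limit. Letting $J\to\infty$ and $t_0\to0$ shows that $x$ is a flow.

(b) Fix $\lambda,\mu\in(0,1)$. Replace $x(t)$ by $x(t/\lambda)$ for $t<\lambda$ and by $0$ afterwards. This is a flow with law $\tilde q=qP_\lambda$, that is,
$$\tilde q_k=\lambda\,\mathbb E\big[q_{1+\operatorname{Bin}(k-1,\lambda)}\big].$$
The binomial variables for indices $k$ and $k'$ can be coupled to differ by at most $|k-k'|$. Hence $\tilde q\in\mathcal K$. Also $\tilde q_1=\lambda q_1$.

We now use the standard device of padding with dummy candidates. The selector draws $n$ independent uniform times and assigns them, in increasing order, to the real candidates. She adds dummies of ranks $n+1,n+2,\dots$ with independent uniform times, and simulates the rule of the new flow. If that rule accepts a real candidate, she accepts that candidate. Otherwise she takes the last real candidate.

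Let $F$ be the event that none of the first $n-1$ real candidates is accepted. It depends only on their relative order and on the selector's randomness. It is therefore independent of the rank of the last real candidate. So for every $\sigma$, rank $k\le n$ is selected with probability
$$\tilde q_k-e_k+\mathbb P[F]/n,$$
where $e_k$ is the probability that the simulated rule accepts rank $k$ and this candidate is the last real one. That event requires all real candidates to arrive before time $\lambda$, so $0\le e_k\le\lambda^n/n$.

Finally, with probability $\mu$ the selector ignores this procedure and takes the first candidate. The rank law becomes
$$(1-\mu)\big(\tilde q_k+\mathbb P[F]/n\big)+\big(\mu/n-(1-\mu)e_k\big).$$
The first summand lies in $\mathcal K$. The second takes values in $[(\mu-\lambda^n)/n,\ \mu/n]$, so it lies in $\mathcal K$ for large $n$. By Fact 1 the stopping time is $(\varepsilon,0)$-DP. Its accuracy is at least $(1-\mu)\lambda q_1$. Now let $\lambda\to1$ and $\mu\to0$. ∎

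### B. Proof of Lemma 3

Write $D=t\,\frac d{dt}$, $\nu=t/\theta$ and $\varrho=1-1/\nu$. Then $D\nu=\nu$ and $D\varrho=1-\varrho$. For the sequence (12) we have
$$Dh(j)=(j-1)h(j-1)-jh(j)-x_j,\qquad D|h|=-|x|.$$
Regularity means that all the differences $d_j=h(j)-h(j+1)$ and $e_j=h(j+1)-\varrho h(j)$ are nonnegative. Direct calculation gives
$$\begin{aligned}Dd_j&=(j-1)d_{j-1}-(j+1)d_j-x_j+x_{j+1},\\ De_j&=(j-1)e_{j-1}-(j+1)e_j+\varrho x_j-x_{j+1}.\end{aligned}\tag{21}$$
When $x=0$, induction on $j$ shows that nonnegativity is preserved. This proves the last assertion of the lemma.

*Proof of (i).* We proceed in phases. At the start of a phase, let $J$ be the largest index with $h(J)=h(1)$. During the phase set $x_j=|h_t|$ for $j\le J$ and $x_j=0$ for $j>J$. This is an explicit choice, since $D|h|=-J|h|$ makes $|h_t|$ proportional to $t^{-J}$. The first $J$ equations form a closed system, and its solution is
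$$h(1)=\dots=h(J)=a,\qquad Da=-a-|h|.\tag{22}$$
The phase ends when $h(J+1)=a$. The whole process ends when $a=a_*$.

During a phase, $d_j\ge0$ for $j\le J$ and $e_j=(1-\varrho)a\ge0$ for $j<J$. For the remaining indices, the terms of (21) that involve $x$ are nonnegative. Induction on $j$ therefore shows that $h_t$ stays regular.

The index $J$ strictly increases from phase to phase, and $Ja_*\le|h_{t_0}|$. So there are finitely many phases. Since $Da\le-a$, the level $a_*$ is reached in finite time.

*Proof of (ii).* The equation for $a$ is (22). Put $r=h(J+1)/a\in[\varrho,1]$ and $\xi=\nu(1-r)\in[0,1]$. Regularity gives $L-J\ge r/(1-\varrho)=\nu-\xi$. Therefore
$$D\ln L=1+L-J\ge\nu+1-\xi\ge\nu,\tag{23}$$
which is $\theta L'\ge L$.

*Proof of (iii).* We use a potential to show that the term $\xi$ in (23) costs only about $1/2$ on average. Within a phase,
$$Dr=J(1-r)+rL=\lambda L\qquad\text{for some }\lambda\in[1-1/\nu,\,1],$$
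because $J\le L$. Let
$$\Phi=\frac{\xi(1-\xi)}{2\nu L}=\frac{(1-r)-\nu(1-r)^2}{2L}\in\Big[0,\frac1{8\nu L}\Big].$$
Using $L\ge1$ and $D\ln L\le L$, we obtain
$$D\Phi=\lambda\Big(\xi-\frac12\Big)-\frac{\xi^2}{2\nu L}-\Phi\,D\ln L\ge\xi-\frac12-\frac2\nu.$$
Adding (23) gives
$$D(\ln L+\Phi)\ge\nu+\frac12-\frac2\nu.$$

Just before a change of phase we have $r=1$ and $\Phi=0$. Since $L$ is continuous, all jumps of $\ln L+\Phi$ are upward. We integrate against $d\nu/\nu$ from $\nu=1$, where $L=1$, and use $0\le\Phi\le1/8$. This yields
$$\ln L\ge\nu-1+\tfrac12\ln\nu-2-\tfrac18\ge\nu+\tfrac12\ln\nu-4.\qquad∎$$
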